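\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\negl}{\mathrm{negl}(\lambda)}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\acc}{\mathrm{acc}}

\title{Efficiently Learnable Distributions\\ That Cannot Be Learned Privately in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
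\maketitle

\begin{abstract}
Every class of distributions that is learnable in total variation is also learnable under approximate differential privacy, as conjectured by Ashtiani and recently proved by Afzali et al. We show that the polynomial-time version of this statement is false under standard cryptographic assumptions.
The uniform distribution on a cyclic subgroup of $G^3$ can be learned exactly, with a generator, from one sample. If the decisional Diffie--Hellman assumption holds in $G$, an efficient $(\epsilon,\delta)$-private algorithm given $n$ samples cannot output even one nontrivial element of the subgroup with probability noticeably above $n\delta$. This bound is tight.
In pairing groups, we give a class that is learned exactly, with a generator and an evaluator, even when almost half of the data are corrupted, and for which neither representation can be learned privately in polynomial time.
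In the other direction, we privatize in polynomial time every learner whose generator and evaluator agree on all inputs. For agnostic learners that use $m$ samples, this reduction needs $\tilde O(m^{3/2}/\epsilon)$ samples.
\end{abstract}

\section{Introduction}

Generative models are now trained on medical, financial and personal records, and their outputs can reveal those records. \emph{Differential privacy} (DP) \cite{DMNS,DKMMN} prevents this by limiting the effect of any one record on the released model. It is therefore important to know which models can be learned under this constraint, and at what cost.

This article is about \emph{distribution learning}. Given independent samples from an unknown member of a known class, the learner must output a distribution that is close to it in total variation. In 2022, Ashtiani conjectured that every learnable class is learnable under $(\epsilon,\delta)$-DP \cite{Ash}. Bun, Kamath, Mouzakis and Singhal showed that this fails when learnability is assumed at one fixed accuracy only \cite{BKMS}. Afzali, Ashtiani, Bie, Kamath, Liu, Mouzakis and Singhal then proved the conjecture \cite{Afz}. They also showed that a polynomial sample complexity remains polynomial under privacy, and that an agnostic learner with $m$ samples yields a private one with $\tilde O(m^2/\epsilon)$ samples.

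The corresponding question for running time is the following.
\begin{quote}
\emph{Is every class of distributions that is learnable in polynomial time also privately learnable in polynomial time?}
\end{quote}
Following Kearns et al.\ \cite{KMRRSS}, an efficient learner represents its answer by a \emph{generator}, which draws samples, or by an \emph{evaluator}, which computes probabilities. The answer is known to be positive in many special cases. There are efficient reductions from private to non-private estimation for Gaussians \cite{AL} and Gaussian mixtures \cite{AAL}, and efficient robust estimators can often be made private \cite{HKMN}. Parities and linear spans can also be learned privately and efficiently \cite{KLNRS,KMMST}.

The known hardness results concern other tasks. Private synthetic data is hard to produce when the records carry digital signatures \cite{DNRRV,UV}. However, a generator for such records would be a forger, so it cannot be learned even without privacy. Bun and Zhandry \cite{BZ} and Bun, Cohen and Desai \cite{BCD} separate private from non-private \emph{classification}, using order-revealing encryption and obfuscation. Their non-private learners compare ciphertexts but do not produce new ones. For sparse mean estimation, Georgiev and Hopkins \cite{GH} give evidence of a computational cost of privacy, which is a polynomial gap in sample size. To our knowledge, no super-polynomial separation was known for distribution learning.

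\subsection{Contributions and organization of the paper}

We answer the question negatively for both representations, and we give a condition under which the answer becomes positive. Section~\ref{sec:background} contains the definitions and assumptions.

Section~\ref{sec:ddh} treats generators. The hard class consists of the uniform distributions on cyclic subgroups of $G^3$, and the only assumption is decisional Diffie--Hellman (DDH) in $G$. We show that no efficient private algorithm does noticeably better than publishing a random record with probability $n\delta$.

Section~\ref{sec:sxdh} gives a stronger separation, assuming DDH in both source groups of a pairing. Here the non-private learner is exact, resists adversarial corruptions, and outputs both representations. An efficient private learner can output neither.

Section~\ref{sec:positive} gives an efficient reduction for \emph{coherent} learners, whose generator and evaluator describe the same distribution on every input. In the agnostic case, it also lowers the exponent of $m$ in \cite{Afz} from $2$ to $3/2$. The same reduction shows that some form of one-way function is necessary for the separation of Section~\ref{sec:ddh}.

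Our lower bounds are tracing arguments, in the tradition of \cite{DNRRV}. We borrow from linear tracing \cite{BSW} the idea of moving a boundary through the records. We borrow from risky traitor tracing \cite{GKRW} the idea of placing a single record of a third type at that boundary. The use of orthogonal subspaces under a pairing is also standard \cite{OT}. What is new is that these arguments can be run on data whose entire distribution is efficiently learnable.

\section{Background}\label{sec:background}

All objects depend on a size parameter $\lambda$. Records belong to an efficiently recognizable set $\mathfrak X$ of strings of length $\mathrm{poly}(\lambda)$. A quantity is \emph{negligible}, written $\negl$, if it is $O(\lambda^{-c})$ for every $c$. We identify a distribution with its mass function, so that $\TV(P,Q)=\frac12\|P-Q\|_1$. Algorithms may draw uniform integers from a given range, which fair bits simulate up to an exponentially small error.

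\subsection{Differential privacy}

Two datasets in $\mathfrak X^n$ are \emph{neighbors} if they differ in at most one row. An algorithm $\A$ is \emph{$(\epsilon,\delta)$-DP} if $\PP(\A(\X)\in S)\le e^\epsilon\,\PP(\A(\X')\in S)+\delta$ for all neighbors $\X,\X'$ and all sets $S$. Integrating over level sets gives, for every function $\varphi$ with values in $[0,1]$,
\begin{equation}\label{eq:dp}
\EE\,\varphi(\A(\X))\le e^\epsilon\,\EE\,\varphi(\A(\X'))+\delta .
\end{equation}
Privacy is preserved by post-processing. We also use advanced composition \cite{DRV}: for every $\delta'>0$, the joint output of $T$ independent runs of a $(\rho,\delta_0)$-DP algorithm is
\begin{equation}\label{eq:comp}
\Big(\rho\sqrt{2T\ln(1/\delta')}+T\rho(e^\rho-1),\ T\delta_0+\delta'\Big)\text{-DP}.
\end{equation}

\subsection{Generators and evaluators}

A \emph{generator} for $P$ is a circuit that maps a uniform seed to a sample of $P$. An \emph{evaluator} for $P$ is a circuit that maps $x$ to the rational number $P(x)$. An algorithm is an \emph{$(\alpha,\beta)$-learner with a generator} for a class $\mathcal C$ if, for every $P\in\mathcal C$ and on input $\X\sim P^n$, it outputs with probability at least $1-\beta$ a generator for some $\hat P$ with $\TV(\hat P,P)\le\alpha$. Learners with an evaluator are defined in the same way.

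A class is \emph{efficiently learnable} if it has such a learner with sample size and running time $\mathrm{poly}(\lambda,1/\alpha,1/\beta)$. It is \emph{efficiently privately learnable} if the learner can be taken $(\epsilon,\delta)$-DP, with an additional polynomial dependence on $1/\epsilon$ and $\log(1/\delta)$. As usual, privacy is required on all datasets.

A learner is \emph{$c$-agnostic}, where $c\ge1$, if for an arbitrary distribution $P$ it achieves error $c\,\opt(P)+\alpha$ with probability at least $1-\beta$. Here $\opt(P)=\inf_{Q\in\mathcal C}\TV(P,Q)$.

\subsection{Diffie--Hellman groups}

Let $G=G_\lambda$ be a group of prime order $q\ge2^\lambda$ with generator $g$. Its description is public. Its elements have unique, efficiently recognizable encodings of polynomial length, and its operations take polynomial time. For $x\in\F^t$ we write $[x]=(g^{x_1},\dots,g^{x_t})$, and for a set $V$ we write $[V]=\{[x]:x\in V\}$. Lines and planes always pass through the origin.

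Given $[x]$ and an explicit matrix $M$, one can compute $[Mx]$. In particular, anyone who knows a basis of a subspace $V$ can sample from $[V]$ and test membership in $[V]$.

The \emph{DDH assumption} states that polynomial-size circuits have negligible advantage in distinguishing $[(r,s,rs)]$ from $[(r,s,z)]$, where $r,s,z$ are independent and uniform in $\F$. We only use it through the following well-known consequence \cite{NR,BHHO}, whose proof is recalled in Appendix~\ref{app:line}.

\begin{lemma}\label{lem:line}
Assume DDH in $G$, and fix a polynomial $S$. There is a negligible $\nu$ such that the following holds for every subspace $E\subseteq\F^t$ of dimension $2$ or $3$, with $t\le4$, and every $N\le S(\lambda)$. No randomized circuit of size $S(\lambda)$, even one depending on $E$, has advantage more than $\nu$ in distinguishing
\begin{itemize}
\item $N$ independent uniform points of $[E]$, from
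\item $N$ independent uniform points of $[\ell]$, where $\ell$ is a single uniformly random line of $E$.
\end{itemize}
\end{lemma}

In Section~\ref{sec:sxdh} we use three groups $G_1,G_2,G_T$ of order $q$, with an efficient non-degenerate bilinear map $G_1\times G_2\to G_T$. We write $[\cdot]_1$ and $[\cdot]_2$ for the encodings in $G_1$ and $G_2$. The bilinear map lets one test, from $[a]_1$ and $[b]_2$, whether $a\cdot b=0$. The \emph{SXDH assumption}, which is standard in pairing-based cryptography (see \cite{GS}), states that DDH holds in both $G_1$ and $G_2$.

\section{Private generators fail on cyclic subgroups}\label{sec:ddh}

For a line $L\subset\F^3$, let $P_L$ be the uniform distribution on the cyclic subgroup $[L]$ of $G^3$, and let
\[
\mathcal C_{\rm cyc}=\{P_L: L\text{ is a line of }\F^3\}.
\]
Without privacy, this class is easy to learn. Given one sample $[x]$, output the generator $r\mapsto[rx]$. It generates exactly $P_L$ unless $x=0$, which has probability $1/q$. Using the first nontrivial sample among $n$ lowers the failure probability to $q^{-n}$.

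One might expect this learner to be easy to privatize, because a random multiple of $x$ says nothing about which point of $L$ was observed. The difficulty is that an efficient algorithm cannot check whether its rows lie on the same line.

\begin{theorem}\label{thm:ddh}
Assume DDH in $G$. Let $n\le\mathrm{poly}(\lambda)$, and let $\A:(G^3)^n\to G^3$ be a polynomial-time $(\epsilon,\delta)$-DP algorithm. If $L$ is a uniformly random line and $\X\sim P_L^n$, then
\[
\PP\big(\A(\X)\in[L\setminus\{0\}]\big)\le n\Big(\delta+\frac{e^\epsilon}{q}\Big)+\negl .
\]
\end{theorem}

We give the proof here, since it is also the model for the next section.

\begin{proof}
Draw a line $L$ and a plane $\Pi$ uniformly among all pairs with $L\subset\Pi\subset\F^3$. Given this pair, consider datasets $([x_1],\dots,[x_n])$ whose rows are independent and uniform in the following spaces:
\begin{equation}\label{eq:hybrids}
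\begin{array}{c|ccc}
 & x_1,\dots,x_{j-1} & x_j & x_{j+1},\dots,x_n\\ \hline
\X_j & L & L & \F^3\\
\X_j^* & L & \Pi & \F^3\\
\X_{j-1} & L & \F^3 & \F^3
\end{array}
\end{equation}
Define $y_j$ and $y_j^*$ by $\A(\X_j)=[y_j]$ and $\A(\X_j^*)=[y_j^*]$, and set $p_j=\PP(y_j\in L\setminus\{0\})$. We want to bound $p_n$. Since $\X_0$ is independent of $L$, we have $p_0\le1/q^2$. Fix $j\in\{1,\dots,n\}$.

\emph{The output stays in the plane.} Condition on $\Pi$, so that $L$ is a uniform line of $\Pi$. By Lemma~\ref{lem:line}, in both $\X_j$ and $\X_j^*$ the first $j$ rows are indistinguishable from $j$ uniform points of $[\Pi]$. A circuit that knows $\Pi$ can draw the other rows, run $\A$, and test whether the output lies in $[\Pi\setminus\{0\}]$. Hence, for a negligible $\nu$ that does not depend on $j$,
\begin{equation}\label{eq:s1}
p_j\le\PP(y_j\in\Pi\setminus\{0\})\le\PP(y_j^*\in\Pi\setminus\{0\})+2\nu .
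\end{equation}

\emph{Outputs on the line.} Condition on $L$ and average over $\Pi$. In $\X_j^*$, the row $x_j$ is then uniform on $L$ with probability $1/q$, and uniform on $\F^3\setminus L$ otherwise. Its law is within total variation $1/q$ of the uniform law on $\F^3$, and it is independent of the other rows. Therefore
\begin{equation}\label{eq:s2}
\PP(y_j^*\in L\setminus\{0\})\le p_{j-1}+1/q .
\end{equation}

\emph{Outputs off the line.} Given $L$, the plane $\Pi$ is independent of $\X_{j-1}$ and uniform among the $q+1$ planes containing $L$. A vector outside $L$ lies in exactly one of them, so $\PP(y_{j-1}\in\Pi\setminus L)\le1/q$. Given $(L,\Pi)$, the datasets $\X_j^*$ and $\X_{j-1}$ can be coupled as neighbors. Applying privacy to the set $[\Pi\setminus L]$ and averaging, we get
\begin{equation}\label{eq:s3}
\PP(y_j^*\in\Pi\setminus L)\le e^\epsilon/q+\delta .
\end{equation}

Together, \eqref{eq:s1}--\eqref{eq:s3} give $p_j\le p_{j-1}+\delta+e^\epsilon/q+1/q+2\nu$. Summing over $j$ proves the theorem.
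\end{proof}

Drawing one point from a private generator is post-processing. If the generator is $\alpha$-accurate, this point lies in $[L\setminus\{0\}]$ with probability at least $1-\alpha-1/q$. Moreover, $e^\epsilon/q$ is negligible when $\epsilon\le\lambda/2$. This gives the first separation.

\begin{corollary}\label{cor:ddh}
Assume DDH in $G$, and let $\epsilon\le\lambda/2$. Every $(\epsilon,\delta)$-DP $(\alpha,\beta)$-learner with a generator for $\mathcal C_{\rm cyc}$ that has sample size $n$ and running time both polynomial in $\lambda$ satisfies
\[
n\delta\ge(1-\alpha)(1-\beta)-\negl .
\]
In particular, with a generator, $\mathcal C_{\rm cyc}$ is efficiently learnable but not efficiently privately learnable.
\end{corollary}

The last claim follows by taking $\epsilon=1$, $\alpha=\beta=1/4$ and $\delta=2^{-\lambda}$.

\begin{remark}
The term $n\delta$ in Theorem~\ref{thm:ddh} is optimal, including its constant. For $\delta\le1/n$, output a uniformly chosen row with probability $n\delta$, and the identity otherwise. This algorithm is $(0,\delta)$-DP and succeeds with probability $n\delta(1-1/q)$.
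\end{remark}

\begin{remark}
Three coordinates are necessary. In $G^2$, first replace every identity row by a fixed nontrivial element. With probability $1/10$, output a uniform element of $G^2$. Otherwise, draw $t$ rows with replacement and output a uniform linear combination of them in the exponent.

The output is uniform on a random subspace, so it suffices to check the privacy of that subspace. It equals a line $\ell$ with probability $\frac9{10}(n_\ell/n)^t$, where $n_\ell$ counts the rows on $\ell$, and otherwise it is the whole plane. Changing a row increases at most one $n_\ell$. For $n\ge6$, the probability of that line either grows by a factor of at most $e^{2t/n}$ (if $n_\ell\ge n/2$) or stays below $(2/3)^t$. The probability of the plane is at least $1/10$ and grows by at most $t/n$. The algorithm is thus $(10t/n,(2/3)^t)$-DP. For $\epsilon\le1$, it yields an exact generator from $O(\log(1/\delta)/\epsilon)$ samples, with probability at least $9/10-(n+1)/q$.
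\end{remark}

\section{Evaluators and robustness do not help}\label{sec:sxdh}

The learner of Section~\ref{sec:ddh} cannot evaluate probabilities and cannot detect outliers. We now show that the separation persists for a learner that can do both.

For a subspace $V\subseteq\F^4$, let $V^\perp=\{b:a\cdot b=0\text{ for all }a\in V\}$. The set
\[
H_V=[V]_1\times[V^\perp]_2\subset G_1^4\times G_2^4
\]
is a subgroup of order $q^4$, whatever the dimension of $V$. Let $Q_V$ be the uniform distribution on $H_V$, and let $\mathcal C_{\rm orth}$ be the class of all the $Q_V$.

Call two points $([a]_1,[b]_2)$ and $([a']_1,[b']_2)$ \emph{compatible} if $a\cdot b'=a'\cdot b=0$. Compatibility can be tested with the pairing. A point belongs to $H_V$ if and only if it is compatible with every element of a generating set of $H_V$. A few samples therefore suffice both to generate the subgroup and to recognize it.

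\begin{proposition}\label{prop:robust}
There is a deterministic polynomial-time algorithm with the following property. Let $n\ge4$ and $\X\sim Q_V^n$. With probability at least $1-n^4/q$, on every dataset that differs from $\X$ in at most $(n-4)/2$ rows, the algorithm outputs an exact generator and an exact evaluator for $Q_V$.
\end{proposition}

The proof is in Appendix~\ref{app:robust}. When there are no corruptions, one can simply use all the rows as a generating set, which fails with probability at most $(2/q)^{\lfloor n/4\rfloor}$.

\begin{theorem}\label{thm:sxdh}
Assume SXDH, and let $\epsilon=O(\log\lambda)$. Consider an $(\epsilon,\delta)$-DP $(\alpha,\beta)$-learner for $\mathcal C_{\rm orth}$ that has sample size $n$ and running time both polynomial in $\lambda$.
\begin{enumerate}
\item If it outputs a generator, then $n\delta\ge(1-\alpha)(1-\beta)-\negl$.
\item If it outputs an evaluator, then $n\delta\ge(1-\alpha)(1-\beta)-\beta-\negl$.
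\end{enumerate}
In particular, $\mathcal C_{\rm orth}$ is not efficiently privately learnable with either representation. Already for $\alpha=\beta=1/4$, no such learner has $\delta\le1/(4n)$.
\end{theorem}

The proof is in Appendix~\ref{app:sxdh}. It adds two ideas to that of Theorem~\ref{thm:ddh}. First, the pairing would expose the modified rows in \eqref{eq:hybrids}. We prevent this by confining the second halves of all rows to one line, a change that the learner cannot detect. This leaves a three-dimensional space in which the first halves can move while all rows remain compatible. Second, an evaluator need not reveal any group element. We therefore query it on test points, and show by a second moment argument that its answers can depend on the hidden plane only through the special row.

\begin{remark}
The obstacle is purely computational. Run the exponential mechanism \cite{MT} over the at most $q^{16}$ subspaces $V$, with the number of rows in $H_V$ as the score. With probability at least $1-n^4/q$, any four rows generate the true subgroup (Appendix~\ref{app:robust}). The true subspace then has score $n$, and every other one has score at most $3$. For $\epsilon\le1$, it follows that $O(\log(q)/\epsilon)$ samples suffice, even with $\delta=0$.
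\end{remark}

\section{An efficient reduction for coherent learners}\label{sec:positive}

The generator and the evaluator of Proposition~\ref{prop:robust} agree when the data come from the class. On other inputs they can be far apart.

\begin{example}
Let $L\subset U\subset\F^4$ have dimensions $1$ and $3$, and suppose that the rows generate $[L]_1\times[U^\perp]_2$. All rows are compatible. The generator built from them is supported on $q^2$ points. The evaluator assigns the value $q^{-4}$ to each of the $q^6$ points of $[U]_1\times[L^\perp]_2$.
\end{example}

Excluding this behavior is enough to obtain a reduction. We call a learner \emph{coherent} if, on every dataset and for every value of its random coins, it outputs a generator and an evaluator for one and the same distribution. That distribution need not be accurate. For instance, any learner that outputs an autoregressive model with explicit conditional probabilities is coherent.

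\subsection{The resampling algorithm}

The plan is to run the learner on $k$ disjoint blocks of data, to draw a private synthetic sample from the $k$ resulting distributions, and to run the learner again on that sample. This is an instance of sample-and-aggregate \cite{NRS} and of private sampling \cite{RSSS}. Rejection sampling against models trained on disjoint data appears in \cite{VKB}. Our geometric weights on ranks are those of the exponential mechanism for a quantile \cite{MT,Smith}.

Fix $m\ge1$, $\epsilon\in(0,1]$ and $\delta,\beta\in(0,1)$, and set
\begin{equation}\label{eq:params}
T=24m+96\Big\lceil\ln\frac{10}{\beta}\Big\rceil,\qquad
\frac1\rho=\Big\lceil\frac{\sqrt{8T\ln(2/\delta)}}{\epsilon}\Big\rceil,\qquad
K=1+\Big\lceil\frac2\rho\ln\frac{2T}{\delta}\Big\rceil,\qquad k=3K .
\end{equation}
Thus $k=O\big(\sqrt T\log^{3/2}(T/\delta)/\epsilon\big)$. Let $w_1,\dots,w_K$ be the probability weights with $w_{j+1}=(1+\rho)w_j$.

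Given distributions $P_1,\dots,P_k$, let $\bar P$ be their average. For each $x$, let $P_{(1)}(x)\ge\dots\ge P_{(k)}(x)$ be the sorted values of $P_1(x),\dots,P_k(x)$, and define
\[
f(x)=\sum_{j=1}^K w_j\,P_{(K+j)}(x).
\]
Note that $f\le P_{(K)}\le3\bar P$.

A \emph{trial} draws $x\sim\bar P$, returns $x$ with probability $f(x)/(6\bar P(x))$, and returns $\bot$ otherwise. The algorithm \emph{Resample} runs $T$ independent trials and outputs the first $m$ results different from $\bot$. It fails if there are fewer than $m$. Given generators and evaluators for the $P_i$, it runs in polynomial time.

\begin{proposition}\label{prop:resample}
Resample is $(\epsilon,\delta)$-DP with respect to replacing one $P_i$. Suppose moreover that at least $5k/6$ of the $P_i$ satisfy $\TV(P_i,P)\le\eta$, where $\eta\le1/24$. Then Resample fails with probability at most $\beta/10$. Conditionally on success, its output consists of $m$ independent draws from a distribution $P'$ with $\TV(P',P)\le12\eta$.
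\end{proposition}

The proof is in Appendix~\ref{app:resample}.

\subsection{Guarantees of the reduction}

\begin{theorem}\label{thm:positive}
Let $\B$ be an efficient coherent learner for $\mathcal C$ with sample size $m(\alpha,\beta)$. Let $m=m(\alpha,\beta/10)$, and let $k$ be as in \eqref{eq:params}.
\begin{enumerate}
\item The class $\mathcal C$ has an efficient coherent $(\epsilon,\delta)$-DP $(\alpha,\beta)$-learner with sample size
\[
k\cdot m\Big(\frac{\beta}{120\,m},\frac\beta{10}\Big).
\]
\item If $\B$ is $c$-agnostic, there is an efficient coherent $(\epsilon,\delta)$-DP algorithm that uses $km$ samples from an arbitrary $P$ and has error at most $25c\,(c\,\opt(P)+\alpha)$ with probability at least $1-\beta$. For constant $\beta$,
\[
km=O\Big(\frac{m^{3/2}\log^{3/2}(2m/\delta)}{\epsilon}\Big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:positive}. Without a constraint on running time, private learnability in both cases is due to \cite{Afz}. Their realizable bound has the same nested form as the first part, with a smaller prefactor, so we state that part only for its running time. Their agnostic bound is quadratic in $m$. We have not optimized our approximation factor.

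By Theorem~\ref{thm:sxdh}, and under SXDH, the hypothesis of Theorem~\ref{thm:positive} cannot be weakened to coherence with overwhelming probability on data from the class.

\subsection{One-way functions are necessary}

A \emph{universal inverter} is a polynomial-time algorithm $I$ with the following property. For every generator $F$, every integer $s\ge1$ and a uniform seed $r$, the pair $(I(F,1^s,F(r)),F(r))$ is within total variation $1/s$ of $(r,F(r))$. The existence of such an algorithm is the usual distributional form of the statement that auxiliary-input one-way functions do not exist \cite{IL,OW}. Bun et al.\ \cite{BGH} use a hypothesis of this kind to implement correlated sampling efficiently.

\begin{proposition}\label{prop:owf}
If a universal inverter exists, then Theorem~\ref{thm:positive} extends to every efficient learner with a generator, coherent or not. The private learner outputs a generator, uses \eqref{eq:params} with $\delta/2$ in place of $\delta$, and has a running time that is also polynomial in $1/\delta$.
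\end{proposition}

The proof is in Appendix~\ref{app:owf}. The sample size in this proposition is polylogarithmic in $1/\delta$. Taking $\delta=\lambda^{-b}$ for a large constant $b$ thus gives a polynomial-time learner with $n\delta\to0$. Hence the conclusion of Corollary~\ref{cor:ddh} can hold for an efficiently learnable class only if there is no universal inverter.

\section{Conclusion}

Privacy preserves the learnability of distributions and preserves polynomial sample complexity \cite{Afz}. We have shown that it does not preserve polynomial running time. This holds for generators under DDH, and for both generators and evaluators under SXDH, even when the non-private learner is exact and robust. Polynomial time is preserved when the learner's generator and evaluator agree on all inputs.

Our hard classes are algebraic, and the results do not imply hardness for families such as Gaussian mixtures. It also remains open whether one-way functions alone are enough for a separation.

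\appendix

\section{Omitted proofs}

\subsection{Proof of Lemma~\ref{lem:line}}\label{app:line}

Let $d=\dim E$. A basis of $E$ gives an isomorphism $\F^d\to E$ that can be applied in the exponent, so we may assume that $E=\F^d$. Up to total variation $1/q$, a uniform line is spanned by $(1,s_2,\dots,s_d)$ with independent uniform $s_c$. The $N$ points are then $(r_i,r_is_2,\dots,r_is_d)$ with independent uniform $r_i$.

Replace the $N(d-1)$ products $r_is_c$, one at a time, by fresh uniform elements. At the end, the points are uniform in $E$. Consider the two consecutive distributions that differ at position $(i,c)$. Both can be produced from a DDH challenge $[(r_i,s_c,z)]$. We place $[z]$ at that position and draw all the other variables in the clear. Every other product that has not yet been replaced has a known factor, so its encoding can be computed. The total advantage is at most $1/q$ plus $2N$ times the best DDH advantage at a fixed polynomial size, which is negligible. \qed

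\subsection{Proof of Proposition~\ref{prop:robust}}\label{app:robust}

Let $r=\lfloor(n-4)/2\rfloor$. The algorithm keeps each row that is compatible with at least $n-r$ of the $n$ rows, possibly including itself. The generator outputs a uniform linear combination of the kept rows in the exponent. The evaluator returns $q^{-4}$ on points that are compatible with all kept rows, and $0$ elsewhere.

The group $H_V$ is a four-dimensional vector space over $\F$. Four uniform elements fail to generate it with probability at most $q^{-4}+q^{-3}+q^{-2}+q^{-1}\le2/q$. By a union bound, with probability at least $1-n^4/q$, any four rows of $\X$ generate $H_V$. Assume this event, and suppose that at most $r$ rows are modified.

The unmodified rows lie in $H_V$, so they are all compatible with each other. There are at least $n-r\ge4$ of them, so they are all kept. Conversely, a kept row is compatible with at least $n-2r\ge4$ unmodified rows. These generate $H_V$, so the kept row belongs to $H_V$. The kept rows therefore generate exactly $H_V$, and both circuits are exact. \qed

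\subsection{Proof of Theorem~\ref{thm:sxdh}}\label{app:sxdh}

We treat both representations through algorithms that output a Boolean test. Let $\A$ map a dataset to a Boolean circuit $C$ on $G_1^4\times G_2^4$. Draw subspaces $L\subset\Pi\subset U\subset\F^4$ of dimensions $1,2,3$, uniformly among all such chains. Given the chain, let $Z\sim Q_L$ be independent of the data, and define
\[
p_{\rm in}=\PP\big(C(Z)=1\big)\ \text{ when }\X\sim Q_L^n,\qquad
p_{\rm out}=\PP\big(C(Z)=1\big)\ \text{ when }\X\sim Q_U^n,
\]
where $C=\A(\X)$. In both experiments, the data come from a member of $\mathcal C_{\rm orth}$.

\begin{lemma}\label{lem:trace}
Assume SXDH. If $n\le\mathrm{poly}(\lambda)$, and $\A$ is polynomial-time and $(\epsilon,\delta)$-DP with $\epsilon=O(\log\lambda)$, then $p_{\rm in}\le p_{\rm out}+n\delta+\negl$.
\end{lemma}

\begin{proof}
We describe points by their exponents $(a,b)$. All the distinguishers below have size bounded by one polynomial. Let $\nu$ be the corresponding bound from Lemma~\ref{lem:line}, for both $G_1$ and $G_2$. Note that $U^\perp\subset\Pi^\perp\subset L^\perp$ have dimensions $1,2,3$.

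\emph{Step 1: the hybrids.} Given the chain, all the following vectors are drawn independently and uniformly from the stated spaces.
\begin{itemize}
\item In every dataset, $b_1,\dots,b_n$ are drawn from $U^\perp$.
\item In $\X_j$, the vectors $a_1,\dots,a_j$ are drawn from $L$, and $a_{j+1},\dots,a_n$ from $U$.
\item The dataset $\X_j^*$ is defined like $\X_j$, except that $a_j$ is drawn from $\Pi$.
\item The test point $Z$ is drawn from $L\times L^\perp$, and a second test point $Z^*$ from $L\times\Pi^\perp$.
\end{itemize}
Write $\acc(\X,Z)$ for the overall probability that the circuit $\A(\X)$ accepts $Z$.

Since $\X_0\sim Q_U^n$, we have $\acc(\X_0,Z)=p_{\rm out}$. At the other end, condition on $L$. Then $U^\perp$ is a uniform line of $L^\perp$, and $(\X_n,Z)$ depends on it only through $b_1,\dots,b_n$. By Lemma~\ref{lem:line} in $G_2$, we may replace these vectors by uniform vectors of $L^\perp$, which gives data with law $Q_L^n$. Hence
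\begin{equation}\label{eq:ends}
p_{\rm in}\le\acc(\X_n,Z)+\nu .
\end{equation}

\emph{Step 2: a circuit that is independent of $\Pi$ treats $Z$ and $Z^*$ alike.} For a fixed chain and a fixed circuit $C$, set
\[
u=\PP(C(Z)=1),\qquad u_\Pi=\PP(C(Z^*)=1),\qquad \Delta(C)=|u_\Pi-u|\in[0,1].
\]
The number $u$ does not depend on $\Pi$. Fix $L$, $U$ and a circuit $C$ of the size that $\A$ outputs, and let $\Pi$ be random.

Choose a plane $E$ with $L^\perp=U^\perp\oplus E$. Then $\Pi^\perp=U^\perp\oplus\ell$ for a uniform line $\ell$ of $E$. From an encoded point $[v]_2$ we can form the test point $([a]_1,[v+v']_2)$, where $a\in L$ and $v'\in U^\perp$ are fresh and uniform. This test point has the law of $Z$ if $v$ is uniform in $E$, and the law of $Z^*$ if $v$ is uniform in $\ell$.

Apply Lemma~\ref{lem:line} in $G_2$ to the distinguisher that runs $C$ on one such test point. Apply it again to the distinguisher that runs $C$ on two of them and accepts if both are accepted. We obtain
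\[
|\EE_\Pi\,u_\Pi-u|\le\nu,\qquad|\EE_\Pi\,u_\Pi^2-u^2|\le\nu .
\]
Hence $\EE_\Pi\,\Delta(C)^2\le(u^2+\nu)-2u(u-\nu)+u^2\le3\nu$. Given $(L,U)$, each dataset $\X_j$ is independent of $\Pi$. By Jensen's inequality,
\begin{equation}\label{eq:free}
\EE\,\Delta(\A(\X_j))\le\sqrt{3\nu}\qquad\text{for }0\le j\le n .
\end{equation}

\emph{Step 3: privacy.} Given the chain, $\X_j^*$ and $\X_j$ can be coupled as neighbors, and $\Delta$ is a fixed function of the output with values in $[0,1]$. Applying \eqref{eq:dp}, averaging, and using \eqref{eq:free}, we get
\begin{equation}\label{eq:star}
\EE\,\Delta(\A(\X_j^*))\le e^\epsilon\sqrt{3\nu}+\delta .
\end{equation}

\emph{Step 4: moving one row.} For $1\le j\le n$, we claim that
\begin{align}
\acc(\X_j,Z)&\le\acc(\X_j,Z^*)+\sqrt{3\nu},\label{eq:c1}\\
\acc(\X_j,Z^*)&\le\acc(\X_j^*,Z^*)+2\nu,\label{eq:c2}\\
\acc(\X_j^*,Z^*)&\le\acc(\X_j^*,Z)+e^\epsilon\sqrt{3\nu}+\delta,\label{eq:c3}\\
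\acc(\X_j^*,Z)&\le\acc(\X_{j-1},Z)+1/q.\label{eq:c4}
\end{align}
Inequalities \eqref{eq:c1} and \eqref{eq:c3} follow from \eqref{eq:free} and \eqref{eq:star}.

For \eqref{eq:c2}, condition on $(\Pi,U)$, so that $L$ is a uniform line of $\Pi$. The only vectors that can depend on $L$ are $a_1,\dots,a_j$ and the first half of $Z^*$. Everything else, including the second half of $Z^*$, can be sampled from $(\Pi,U)$. By Lemma~\ref{lem:line} in $G_1$, in both experiments these $j+1$ vectors are indistinguishable from $j+1$ uniform vectors of $\Pi$.

For \eqref{eq:c4}, condition on $(L,U)$. In $(\X_j^*,Z)$, only $a_j$ depends on $\Pi$. After averaging over $\Pi$, it is uniform on $L$ with probability $1/q$ and uniform on $U\setminus L$ otherwise. This law is within total variation $1/q$ of the uniform law on $U$.

Summing \eqref{eq:c1}--\eqref{eq:c4} over $j$ and using \eqref{eq:ends}, we find
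\[
p_{\rm in}\le p_{\rm out}+n\delta+\nu+n\big((1+e^\epsilon)\sqrt{3\nu}+2\nu+1/q\big).
\]
The last two terms are negligible, because $n$ and $e^\epsilon$ are polynomially bounded.
\end{proof}

It remains to turn the output of a learner into a test. Both constructions below are efficient post-processing, so Lemma~\ref{lem:trace} applies to them.

\paragraph{Generators.} Draw one point $([a']_1,[b']_2)$ from the generator, replacing an invalid output by the identity. Let $C$ accept $([a]_1,[b]_2)$ if and only if $a'\ne0$ and $a'\cdot b=0$.

If the generator is $\alpha$-accurate for $Q_L$, then $a'\in L\setminus\{0\}$ with probability at least $1-\alpha-1/q$. In that case $C$ accepts all of $H_L$. So $p_{\rm in}\ge(1-\alpha)(1-\beta)-1/q$.

In the second experiment, $L$ is independent of $a'$ given $U$. A fixed $a'\neq0$ belongs to $L$ with probability at most $1/q^2$. If it does not, then $a'\cdot b$ is uniform in $\F$ when $b$ is uniform in $L^\perp$. So $p_{\rm out}\le2/q$, and the first claim follows.

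\paragraph{Evaluators.} Let $C$ accept $z$ if and only if the evaluator returns a value of at least $q^{-5}$ at $z$.

Suppose that the evaluator computes a distribution $\hat Q$ with $\TV(\hat Q,Q_L)\le\alpha$. The rejected points of $H_L$ have $\hat Q$-mass at most $q^4\cdot q^{-5}$, hence $Q_L$-mass at most $\alpha+1/q$. So again $p_{\rm in}\ge(1-\alpha)(1-\beta)-1/q$.

In the second experiment, the learner succeeds with probability at least $1-\beta$. Its output then computes a probability distribution, so $C$ accepts at most $q^5$ points. Given $U$, the point $Z=([a]_1,[b]_2)$ is independent of $C$. We have $a=0$ with probability $1/q$. Otherwise $(a,b)$ is uniform among the $(q^3-1)q^3$ pairs with $a\in U\setminus\{0\}$ and $a\cdot b=0$. Hence
\[
p_{\rm out}\le\beta+\frac1q+\frac{q^5}{(q^3-1)q^3}\le\beta+\frac3q ,
\]
and the second claim follows. For $\alpha=\beta=1/4$, both claims give $n\delta\ge5/16-\negl$, which exceeds $1/4$ for large $\lambda$. \qed

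\subsection{Proof of Proposition~\ref{prop:resample}}\label{app:resample}

A trial returns $x$ with probability $f(x)/6$. It returns $\bot$ with probability $1-\theta$, where $\theta=\|f\|_1/6\le1/2$.

\emph{Privacy.} Replace one of the distributions, and mark the new quantities with a tilde. Replacing one entry of a list shifts its order statistics by at most one rank, so $\tilde P_{(i)}\le P_{(i-1)}$ pointwise for $i\ge2$. Therefore
\begin{equation}\label{eq:shift}
\tilde f\le w_1P_{(K)}+\sum_{j=2}^K(1+\rho)\,w_{j-1}P_{(K+j-1)}\le3w_1\bar P+(1+\rho)f .
\end{equation}
So the new probability of any subset of $\mathfrak X$ is at most $1+\rho$ times the old one, plus $w_1/2$.

The symmetric form of \eqref{eq:shift} gives $\theta-\tilde\theta\le\rho\tilde\theta+w_1/2$. Since $\tilde\theta\le1/2\le1-\theta$, it follows that
\[
1-\tilde\theta\le(1+\rho)(1-\theta)+w_1/2 .
\]
A trial is thus $(\rho,w_1)$-DP. Moreover,
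\[
w_1\le(1+\rho)^{1-K}\le e^{-\rho(K-1)/2}\le\frac{\delta}{2T}.
\]
Apply \eqref{eq:comp} with $\delta'=\delta/2$. By \eqref{eq:params}, we have $\rho\sqrt{2T\ln(2/\delta)}\le\epsilon/2$ and $T\rho(e^\rho-1)\le2T\rho^2\le\epsilon^2/(4\ln2)\le\epsilon/2$. Hence Resample is $(\epsilon,\delta)$-DP.

\emph{Accuracy.} Call an index $i$ good if $\TV(P_i,P)\le\eta$. At most $k/6=K/2$ indices are not good. For each $x$, the $K$ largest values $P_i(x)$ are at least $f(x)$, and the $K$ smallest are at most $f(x)$. So at least $K$ indices satisfy $|P_i(x)-P(x)|\ge|f(x)-P(x)|$, and at least $K/2$ of them are good. Summing over $x$,
\[
\frac K2\,\|f-P\|_1\le\sum_{i\text{ good}}\|P_i-P\|_1\le6K\eta .
\]
Thus $\|f-P\|_1\le12\eta\le1/2$, and $\theta\ge1/12$. Conditionally on which trials accept, the accepted points are independent with law $P'=f/\|f\|_1$. This law satisfies
\[
\TV(P',P)\le\tfrac12\big(\|f-P\|_1+\big|\|f\|_1-1\big|\big)\le12\eta .
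\]
The number of accepting trials is binomial with mean $\mu\ge T/12\ge2m+8\ln(10/\beta)$. By the Chernoff bound, it is smaller than $\mu/2$ with probability at most $e^{-\mu/8}\le\beta/10$. \qed

\subsection{Proof of Theorem~\ref{thm:positive}}\label{app:positive}

Split the data into $k$ blocks of equal size. Run $\B$ on each block, with failure probability $\beta/10$, to obtain $P_1,\dots,P_k$. The accuracy parameter of these runs is $\beta/(120m)$ in the first part, and $\alpha$ in the second. Run Resample on $P_1,\dots,P_k$. Finally, run $\B$ with parameters $(\alpha,\beta/10)$ on the $m$ resulting points, or on a fixed dataset if Resample fails, and return its output.

This algorithm is efficient and coherent. For fixed coins of the first $k$ runs, changing one row changes at most one $P_i$. Since $\B$ is coherent, Resample is implemented correctly on every dataset. Privacy follows from Proposition~\ref{prop:resample} and post-processing.

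For accuracy, let $\eta=\beta/(120m)$ in the first part, and $\eta=c\,\opt(P)+\alpha$ in the second. In the second part we may assume $\eta\le1/24$, since otherwise the claimed error bound exceeds $1$. Each $P_i$ is $\eta$-accurate with probability at least $1-\beta/10$. By Markov's inequality, more than $k/6$ of them are inaccurate with probability at most $6\beta/10$. Outside this event, Resample fails with probability at most $\beta/10$. When it succeeds, the last run receives a sample from $(P')^m$ with $\TV(P',P)\le12\eta$.

In the first part, $\TV((P')^m,P^m)\le12\eta m=\beta/10$. So the last run fails with probability at most $2\beta/10$.

In the second part, $\opt(P')\le\opt(P)+12\eta$. So, except with probability $\beta/10$, the output $\hat P$ satisfies
\[
\TV(\hat P,P)\le c\,(\opt(P)+12\eta)+\alpha+12\eta=(13+12c)\,\eta\le25c\,\eta .
\]
In both parts, the total failure probability is at most $9\beta/10$. \qed

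\subsection{Proof of Proposition~\ref{prop:owf}}\label{app:owf}

After malformed outputs are replaced by default values, each run of $\B$ yields a generator $F_i$ for some distribution $P_i$ on $\mathfrak X$. Consider the algorithm of Appendix~\ref{app:positive} with $\delta/2$ in place of $\delta$, and with the exact values $P_i(x)$. It is $(\epsilon,\delta/2)$-DP and fails with probability at most $9\beta/10$. We only need to simulate its acceptance step efficiently.

Let $F(i,r)=F_i(r)$, where $i$ is uniform in $\{1,\dots,k\}$. This is a generator for $\bar P$. Given $F(i,r)=x$, the index $i$ has conditional law $\pi_i(x)=P_i(x)/(k\bar P(x))$. The acceptance probability is
\[
\frac{f(x)}{6\bar P(x)}=\frac k6\sum_{j=1}^Kw_j\,\pi_{(K+j)}(x).
\]
This is a $(k/6)$-Lipschitz function of the vector $\pi(x)$ for the supremum norm.

Run $I(F,1^s,x)$ independently $s^2$ times, and let $\hat\pi$ be the empirical law of the returned indices. On average over $x\sim\bar P$, the law of one returned index is within total variation $1/s$ of $\pi(x)$. The empirical law of $s^2$ draws is within expected Euclidean distance $1/s$ of the law from which they are drawn. Hence $\EE\|\hat\pi-\pi(x)\|_\infty\le2/s$.

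Use $\hat\pi$ in place of $\pi(x)$, and clip the resulting acceptance probability to $[0,1]$. This changes the law of one trial by at most $k/s$ in total variation. On every dataset, the law of the final output therefore changes by at most $\xi=Tk/s$. Choose $s$ so that $\xi\le\min(\delta/8,\beta/10)$. The simulated algorithm is then $(\epsilon,\delta/2+(1+e^\epsilon)\xi)$-DP, hence $(\epsilon,\delta)$-DP, and it fails with probability at most $\beta$. \qed

\end{document}
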